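# ON THE NUMBER OF QUASI-POLYHEDRAL FACES

Claude

*Autonomous unpublished manuscript*

**Abstract.** The quasi-polyhedral faces of a convex set play the role of active sets in finite identification theorems. A system of $\nu$ linear inequalities has at most $2^\nu$ active sets. It is shown that the same bound holds for the quasi-polyhedral faces of the closure of any linear image of an affine section of a symmetric cone of dimension $\nu$. In particular, a polytope with a semidefinite lift of order $m$ has at most $2^{m(m+1)/2}$ nonempty faces of all dimensions together. For a lift of order $m$ in $n$ variables, with $2\le n\le m(m+1)/2$, the maximal number of quasi-polyhedral faces lies between $(m/(44\sqrt n))^n$ and $(25m/\sqrt n)^n$. For hyperbolic sets of degree at most $m$ in $n$ variables, with $m\ge4$ and $n\ge 2$, it lies between $\frac12\lfloor m/2\rfloor^n$ and $(m+1)^n$.

**Key words.** quasi-polyhedral faces, active constraints, symmetric cones, semidefinite lifts, upper bound theorem, hyperbolic polynomials

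**AMS subject classifications.** 90C22, 90C25, 52A20, 14P10

## 1. Introduction

Consider the minimization of a smooth function over a nonempty closed convex set $\Omega\subset R^d$. If $\Omega$ is defined by $\nu$ linear inequalities, then an algorithm that identifies the active constraints selects one of at most $2^\nu$ answers. Burke and Moré [1988] showed that on a general convex set the active set can be replaced by a *quasi-polyhedral face*, that is, a face whose dimension is complementary to that of its normal cone. We ask how large the number $\kappa(\Omega)$ of these faces can be when $\Omega$ has a short nonlinear description. Our first answer is that the polyhedral bound survives. If

$$
\Omega=\operatorname{cl}\{Lx:\ x\in R^n,\ A(x)\in K\},\tag{1.1}
$$

where $L$ is linear, $A$ is affine, and $K$ is a symmetric cone of dimension $\nu$, then $\kappa(\Omega)\le2^\nu$. No constraint qualification is needed. We then determine, up to a factor exponential in $n$, how the largest value of $\kappa(\Omega)$ depends on the number of variables for matrix inequalities and for hyperbolic sets.

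When $K$ is an orthant, the bound holds because every face of $\Omega$ comes from a face of $K$. This observation is the basis of the lower bound of Goemans [2015] on the size of linear programming formulations. The argument fails for the positive semidefinite cone of order $m\ge2$. That cone has a continuum of faces, and only two of them are quasi-polyhedral. Yet one of its sections, the elliptope, has $2^{m-1}$ vertices (Laurent and Poljak [1995]).

The closest earlier result is due to Fawzi and Safey El Din [2018]. They proved that a convex body with a semidefinite lift of order $m$ has at most $2^{m^2}$ vertices, and they noted that the algebraic degree of semidefinite programming (Nie, Ranestad, and Sturmfels [2010]) gives finer estimates. Bhardwaj [2026] obtains rank-sensitive vertex bounds. These arguments use the fact that each vertex contributes a linear branch to an algebraic support function. Polarity gives a bound for facets, but faces of intermediate dimension contribute no such branch. For a polytope, the vertex bound and the inequality $\dim\Omega<m$ of Gouveia, Robinson, and Thomas [2013] yield $2^{O(m^3)}$ faces in all. We know of no earlier bound of the form $2^{O(m^2)}$.

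We begin in § 2 by replacing the support function with the squared distance to $\Omega$. The topological characterization of Burke and Moré shows that every quasi-polyhedral face, whatever its dimension, contributes a polynomial branch to this function. Thus $\kappa(\Omega)$ is bounded by an algebraic degree, akin to the Euclidean distance degree of Draisma et al. [2016].

In § 3 we estimate this degree along a central path. This yields the bound $2^\nu$, and also the bound $(m+1)^n$ for linear images of sets in $R^n$ with a polynomial barrier of degree at most $m$.

Sections 4 and 5 contain an upper bound theorem for matrix inequalities. For $2\le n\le m(m+1)/2$, let $\kappa(m,n)$ be the maximum of $\kappa(\Omega)$ over all sets (1.1) in which $K$ is the positive semidefinite cone of order $m$. We prove that

$$
\left(\frac{m}{44\sqrt n}\right)^n\le\kappa(m,n)\le\left(\frac{25m}{\sqrt n}\right)^n.\tag{1.2}
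$$

For comparison, the theorem of McMullen [1970] shows that the largest number of faces of an $n$-dimensional polytope with $m\ge2n$ facets is $(m/n)^{\lfloor n/2\rfloor}$, up to a factor exponential in $n$. A matrix inequality of order $m$ therefore behaves roughly like $m^2$ linear inequalities. The lower bound in (1.2) is realized by vertices, with $L$ the identity.

In § 6 we show that the factor $\sqrt n$ in (1.2) reflects the determinantal structure and not merely the degree. Hyperbolic sets of degree at most $m$ can have $\frac12\lfloor m/2\rfloor^n$ vertices when $m\ge 4$ and $n\ge2$. We do not determine the best constants in (1.2) or in the hyperbolic bounds.

## 2. Faces and branches

Let $P$ be the projection into $\Omega$, and let $T(x)$ and $N(x)$ be the tangent and normal cones at $x\in\Omega$. All faces are nonempty, and $\Omega$ is a face of itself. A face $F$ is *quasi-polyhedral* if

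$$
\operatorname{aff}(F)=x+\operatorname{lin}\{T(x)\},\qquad x\in\operatorname{ri}(F),
$$

where $\operatorname{lin}\{T(x)\}$ is the largest subspace in $T(x)$. Every face of a polyhedron is quasi-polyhedral. A point $x$ is a *vertex* if $T(x)$ contains no line, and in this case $\{x\}$ is a quasi-polyhedral face. The following result is contained in Theorems 2.3 and 2.8 of Burke and Moré [1988].

**THEOREM 2.1.** *If $F$ is a face of $\Omega$, then $N(x)$ is the same cone $N(F)$ for all $x\in\operatorname{ri}(F)$. The face is quasi-polyhedral if and only if the set*

$$
P^{-1}(\operatorname{ri}(F))=\operatorname{ri}(F)+N(F)
$$

*has nonempty interior.*

Theorem 3.4 of that paper states that a feasible sequence converging to a nondegenerate stationary point in the relative interior of a quasi-polyhedral face eventually enters that relative interior if and only if its projected gradients tend to zero. No other face has this property for all objectives. Indeed, suppose that $F$ is not quasi-polyhedral, choose $y\in\operatorname{ri}(F)+\operatorname{ri}(N(F))$, and minimize $\frac12\|x-y\|^2$. Theorem 2.1 provides $y_j\to y$ with $P(y_j)\notin\operatorname{ri}(F)$, while the projected gradient at $P(y_j)$ has norm at most $\|y_j-y\|$. Thus $\kappa(\Omega)$ counts precisely the faces to which the identification theorem applies.

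Define

$$
\delta(y)=\tfrac12\operatorname{dist}(y,\Omega)^2,\qquad \delta_F(y)=\tfrac12\operatorname{dist}(y,\operatorname{aff}(F))^2,
$$

and note that $\delta_F$ is a polynomial.

**LEMMA 2.2.** *If $F$ is quasi-polyhedral, then $\delta=\delta_F$ on a nonempty open set. Distinct faces give distinct polynomials $\delta_F$.*

*Proof.* Let $y=x+v$ with $x\in\operatorname{ri}(F)$ and $v\in N(F)$. Then $P(y)=x$, and $v$ is orthogonal to $\operatorname{aff}(F)-x$. Hence $\delta(y)=\frac12\|v\|^2=\delta_F(y)$, and Theorem 2.1 gives the first claim. The second holds because the real zero set of $\delta_F$ is $\operatorname{aff}(F)$, and $F=\Omega\cap\operatorname{aff}(F)$. □

A zero of a square system of equations is *nondegenerate* if the Jacobian is nonsingular there. We need a standard consequence of elimination theory.

**LEMMA 2.3.** *Let $\Phi:C^p\times C^q\to C^p$ and $\psi:C^p\times C^q\to C$ be polynomial mappings. Assume that $\Phi(\cdot,w)$ has at most $D$ nondegenerate zeros for each $w$. Then there is a nonzero polynomial $G(w,s)$, of degree at most $D$ in $s$, such that $G(w,\psi(u,w))=0$ whenever $u$ is a nondegenerate zero of $\Phi(\cdot,w)$.*

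*Proof.* Let $M$ be the set of these pairs $(u,w)$. If $M$ is empty take $G=1$. Otherwise $M$ is a smooth quasi-affine variety that is locally a graph over $w$. The closure of its image under $(u,w)\mapsto(w,\psi(u,w))$ is therefore a hypersurface, each component of which dominates $C^q$. Let $G$ be the squarefree equation of this hypersurface.

The image of $M$ omits only a subset of the hypersurface of dimension less than $q$. Hence, for generic $w$, the polynomial $G(w,\cdot)$ has $\deg_sG$ distinct roots, and each comes from a point of $M$ over $w$. Thus $\deg_sG\le D$. □

Perturbing the data can destroy quasi-polyhedral faces. The next result shows that we may nevertheless perturb, because a bound on the algebraic degree passes to the limit.

**THEOREM 2.4.** *Let $\Theta\subset R^p$ be open, and let $V:\Theta\times R^d\to R$ be continuous. Assume that a nonzero polynomial $G(\theta,y,s)$, of degree at most $D$ in $s$, vanishes on the graph of $V$. If $\delta$ can be obtained from the functions $V(\theta,\cdot)$ by finitely many successive pointwise limits of sequences, then $\kappa(\Omega)\le D$.*

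*Proof.* Let $\mathcal C$ be the class of functions on $R^d$ whose graph is annihilated by a nonzero polynomial in $(y,s)$ of total degree at most $\deg G$ and of degree at most $D$ in $s$. This class is closed under pointwise limits of sequences, since we can normalize the polynomials and extract a convergent subsequence.

The polynomial $G(\theta,\cdot,\cdot)$ is nonzero for a dense set of $\theta$. By continuity, $V(\theta,\cdot)\in\mathcal C$ for every $\theta\in\Theta$, and hence $\delta\in\mathcal C$.

Let $G_0$ be a polynomial for $\delta$. If $F$ is quasi-polyhedral, Lemma 2.2 shows that $G_0(y,\delta_F(y))$ vanishes on an open set, and thus identically. The $\delta_F$ are therefore distinct roots of a nonzero polynomial of degree at most $D$ over the field $C(y)$. □

## 3. Symmetric cones and barriers

Assume from now on that $\Omega=\operatorname{cl}L(S)$, where $S\subset R^n$ is nonempty, closed, and convex. For $\eta>0$ set

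$$
f_\eta(x,y)=\tfrac12\|Lx-y\|^2+\tfrac12\eta\|x\|^2,\qquad \delta_\eta(y)=\min\{f_\eta(x,y):x\in S\}.
$$

We use three elementary limits.

(a) $\delta_\eta(y)\to\delta(y)$ as $\eta\downarrow0$.

(b) If closed sets $S_\varepsilon$ decrease to $S$, then the minimum of $f_\eta(\cdot,y)$ over $S_\varepsilon$ tends to $\delta_\eta(y)$. This holds because the level sets of $f_\eta(\cdot,y)$ are compact.

(c) Let $S'$ be a closed convex set with nonempty interior, and let $b$ be a convex function on its interior that tends to $+\infty$ at the boundary. If $x_\mu$ minimizes $f_\eta(\cdot,y)+\mu b$, then $f_\eta(x_\mu,y)$ tends to the minimum of $f_\eta(\cdot,y)$ over $S'$ as $\mu\downarrow0$. To verify this, compare $x_\mu$ with a fixed interior point and bound $b$ below by an affine function.

A *symmetric cone* is the cone of squares of a Euclidean Jordan algebra. Examples are products of half-lines, second-order cones, and positive semidefinite cones. We write $\circ$ for the product and $e$ for the identity, and we use the trace inner product.

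The following facts can be found in Faraut and Korányi [1994]. On the interior of the cone, $-\log\det s$ is a convex barrier with gradient $-s^{-1}$. For $s$ in the interior, the operators $M_s:w\mapsto s\circ w$ and $M_{s^{-1}}$ are self-adjoint and positive definite, and they commute.

**THEOREM 3.1.** *Let $K$ be a symmetric cone of dimension $\nu$. If the set $\Omega$ in* (1.1) *is nonempty, then $\kappa(\Omega)\le2^\nu$.*

*Proof.* Let $\theta=(\varepsilon,\eta,\mu)$ have positive components. Let $x$ be the minimizer of

$$
f_\eta(x,y)-\mu\log\det(A(x)+\varepsilon e),
$$

and set $V(\theta,y)=f_\eta(x,y)$. Put $s=A(x)+\varepsilon e$ and $z=\mu s^{-1}$. If $A'$ is the linear part of $A$ and $H=L^TL+\eta I$, then $(x,z)$ solves

$$
(A(x)+\varepsilon e)\circ z=\mu e,\qquad Hx-L^Ty=A'^{\,*}z.\tag{3.1}
$$

We claim that this solution is nondegenerate. A vector $(u,w)$ in the kernel of the Jacobian satisfies

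$$
M_zA'u+M_sw=0,\qquad Hu=A'^{\,*}w.
$$

Since $M_s^{-1}M_z$ is positive definite,

$$
\langle u,Hu\rangle=\langle A'u,w\rangle=-\langle A'u,M_s^{-1}M_zA'u\rangle\le0.
$$

Hence $u=0$, and then $w=0$. This proves the claim, and the implicit function theorem shows that $V$ is continuous.

System (3.1) consists of $\nu$ quadratic equations and $n$ linear equations in $\nu+n$ unknowns. By Bézout's theorem it has at most $2^\nu$ nondegenerate complex solutions for any value of $(\theta,y)$. Lemma 2.3, with $\psi=f_\eta$, gives a nonzero polynomial of degree at most $2^\nu$ in its last variable that vanishes on the graph of $V$.

Now let $\mu$, $\varepsilon$, and $\eta$ tend to zero in this order. Limits (c), (b), and (a) produce $\delta$, and Theorem 2.4 applies. □

The symmetrized system (3.1) is that of Alizadeh, Haeberly, and Overton [1998]. The study of the central path through its degree is developed by De Loera, Sturmfels, and Vinzant [2012]. Note that the bound is attained when $\Omega$ is the orthant $R^\nu_+$.

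**COROLLARY 3.2.** *A polytope that is a linear image of an affine section of the positive semidefinite cone of order $m$ has at most $2^{m(m+1)/2}$ faces.*

*Proof.* Every face of a polytope is quasi-polyhedral. □

This count can be far larger than the numbers of vertices and facets. For example, take the product of $a$ copies of an $M$-gon with the origin in its interior, and form the free sum of $a$ copies of this product. The result has $aM^a$ vertices and $(aM)^a$ facets. It has at least $M^{a^2}$ faces, since any choice of one vertex from each summand spans a face. For $M\ge a$, vertex and facet counts give a lower bound on $m$ of order $\sqrt{a\log M}$, whereas Corollary 3.2 gives one of order $a\sqrt{\log M}$.

We now turn to descriptions by polynomials. If $S$ has nonempty interior, call a polynomial $h$ a *polynomial barrier* for $S$ if $h$ vanishes on the boundary of $S$ and is positive and log-concave on the interior. For instance, if $S$ is defined by concave polynomial constraints $c_j(x)\ge0$ with a Slater point, then $\prod_jc_j$ is a polynomial barrier.

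**THEOREM 3.3.** *If $S\subset R^n$ has a polynomial barrier of degree at most $m$, then $\kappa(\operatorname{cl}L(S))\le(m+1)^n$.*

*Proof.* For $\theta=(\eta,\mu)$ with positive components, let $x$ minimize $f_\eta(\cdot,y)-\mu\log h$ over the interior of $S$, and set $V(\theta,y)=f_\eta(x,y)$. Then

$$
h(x)\nabla_xf_\eta(x,y)-\mu\nabla h(x)=0.
$$

These are $n$ equations of degree at most $m+1$. Their Jacobian at the minimizer is $h(x)$ times the Hessian of $f_\eta(\cdot,y)-\mu\log h$, and is thus nonsingular. In particular, $V$ is continuous. The result follows from Bézout's theorem, Lemma 2.3, limits (c) and (a), and Theorem 2.4. □

## 4. Matrix inequalities

Let $A$ be an affine mapping from $R^n$ into the real symmetric matrices of order $m$. If $A(x)$ is positive definite somewhere, Theorem 3.3 applies with $h=\det A$. We now gain a factor of order $\sqrt n$ for each variable.

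The gain comes from the fact that, for generic data, the kernel of $A(x)$ has dimension at most $\sqrt{2n}$; compare Pataki [1998]. Multihomogeneous estimates for systems that parametrize this kernel were used by Henrion, Naldi, and Safey El Din [2016].

**THEOREM 4.1.** *Assume that $2\le n\le m^2$ and that $S=\{x\in R^n:A(x)\succeq0\}$ is nonempty. Then*

$$
\kappa(\operatorname{cl}L(S))\le\left(\frac{25m}{\sqrt n}\right)^n.
$$

*Proof.* Let $\Theta$ be the open set of triples $\theta=(B,c,\eta)$, where $c\in R^n$, $\eta>0$, and $B(x)=B_0+\sum_i x_iB_i$ is a symmetric pencil of order $m$ that is positive definite somewhere. Define

$$
V(\theta,y)=\min\{f_\eta(x,y)+\langle c,x\rangle:\ B(x)\succeq0\}.
$$

Strong convexity and the Slater condition show that $V$ is continuous. Taking $B=A+\varepsilon I$ and $c=0$, we recover $\delta$ from limits (b) and (a). It remains to find a polynomial that vanishes on the graph of $V$.

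For $0\le k\le m$, partition $B(x)$ so that the leading block $B_{11}(x)$ has order $k$. Introduce an unknown $(m-k)\times k$ matrix $U$ and an unknown symmetric matrix $Y$ of order $k$, and let $W=\binom{I}{U}$. Consider the equations

$$
B_{21}(x)+B_{22}(x)U=0,\qquad [B_{11}(x)+B_{12}(x)U]_{pq}=0\quad(p\le q),\tag{4.1}
$$

$$
\nabla_xf_\eta(x,y)+c=\big(\operatorname{tr}(B_iWYW^T)\big)_{i=1}^n.\tag{4.2}
$$

The number of equations in (4.1) is

$$
b=(m-k)k+\tfrac12k(k+1)\le mk.
$$

This is also the number of unknowns in $(U,Y)$, so (4.1)–(4.2) is a square system.

The derivative of (4.1) with respect to $B_0$ is surjective, and so is the derivative of (4.1)–(4.2) with respect to $(B_0,c)$. By Sard's theorem, for almost every $(\theta,y)$ and every $k$, zero is a regular value both of (4.1) and of (4.1)–(4.2). For such parameters all real solutions of the square system are nondegenerate. Moreover, (4.1) is then solvable in $(x,U)$ only if $k(k+1)/2\le n$. The exceptional set is semialgebraic and has measure zero, so these conclusions hold on an open dense set $\mathcal G\subset\Theta\times R^d$.

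Choose $(\theta,y)\in\mathcal G$, let $x$ be the minimizer, and let $k=\dim\ker B(x)$. Replacing $B$ by $Q^TBQ$, with $Q$ nonsingular, does not change the feasible set. We can choose $Q$ arbitrarily close to $I$ so that the parameters remain in $\mathcal G$ and the kernel is the range of a matrix $W=\binom IU$. The Lagrange multiplier has its range in this kernel, and hence has the form $WYW^T$. Thus, for a dense set of $(\theta,y)$, the value $V(\theta,y)$ equals $f_\eta(x,y)+\langle c,x\rangle$ at a nondegenerate solution of (4.1)–(4.2) for some $k\le\sqrt{2n}$.

Group the unknowns as $x$ and $(U,Y)$. The equations in (4.1) have bidegree at most $(1,1)$, and those in (4.2) have bidegree at most $(1,3)$. By the multihomogeneous Bézout theorem (Morgan and Sommese [1987]), the number of isolated complex solutions is at most the coefficient of $\alpha^n\beta^b$ in $(\alpha+\beta)^b(\alpha+3\beta)^n$, which is

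$$
D_k=\sum_j\binom bj\binom nj3^j.
$$

Apply Lemma 2.3 for each $k\le\min\{m,\sqrt{2n}\}$ and multiply the resulting polynomials. By continuity the product vanishes on the whole graph of $V$. Theorem 2.4 now gives $\kappa(\Omega)\le\sum_kD_k$.

Since $n^j/j!\le\exp(n)$, we have $\binom bj\le\exp(n)(b/n)^j$. The inequalities $b\le m\sqrt{2n}$ and $\sqrt n\le m$ then yield

$$
D_k\le\exp(n)\left(1+\frac{3b}{n}\right)^n\le\left(\exp(1)(1+3\sqrt2)\frac m{\sqrt n}\right)^n.
$$

There are at most $1+\sqrt{2n}\le3^{n/2}$ values of $k$, and $\sqrt3\exp(1)(1+3\sqrt2)<25$. □

## 5. Spectrahedra with many vertices

We now prove the lower bound in (1.2). A *Schur function* of size $k$ and order $r$ is a mapping

$$
R(x)=A_{11}(x)-A_{12}(x)A_{22}(x)^{-1}A_{21}(x),
$$

where $A$ is an affine symmetric pencil with diagonal blocks of orders $k$ and $r$. Its domain is the open set where $A_{22}(x)\succ0$.

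Positive multiples, sums, and direct sums of Schur functions are Schur functions, and the orders add. For a sum, add the leading blocks and place the two trailing blocks on the diagonal.

**LEMMA 5.1.** *If $R(x^*)=0$ and $R'(x^*)$ is injective, then $x^*$ is a vertex of $\{x:A(x)\succeq0\}$.*

*Proof.* Near $x^*$ the set is defined by $R(x)\succeq0$. Hence $R'(x^*)v\succeq0$ for every $v\in T(x^*)$. If $v$ and $-v$ are both tangent, then $R'(x^*)v=0$, and so $v=0$. □

We construct the diagonal and the off-diagonal entries of $R$ separately. The diagonal construction uses a classical fact.

**LEMMA 5.2.** *If $j+1$ real analytic functions on an interval are linearly independent, then some linear combination of them has $j$ simple zeros.*

*Proof.* The Wronskian is nonzero at some point. On a small interval about this point, Rolle's theorem and continuity show that a nonzero combination has at most $j$ zeros, counted with multiplicity. Choose a nonzero combination that vanishes at $j$ distinct points of that interval. □

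**LEMMA 5.3.** *For each $\ell\ge1$ there are two scalar Schur functions of order $2\ell$, in two variables, with at least $\ell^2$ nondegenerate common zeros.*

*Proof.* Let $u_i(t)=1/(i-t)$ for $1\le i\le\ell$, and let $w=\sum_iu_i$. As a mapping of the projective line, $w$ has degree $\ell$ and is unramified over infinity. Choose $\gamma>0$ that is not a sum of two critical values of $w$, and define

$$
\rho(y,z)=\gamma-w(y)-w(z).
$$

This is a Schur function with $A_{11}=\gamma$, $A_{12}=(1,\dots,1)$, and $A_{22}$ diagonal with entries $i-y$ and $j-z$. Since $w$ maps $(-\infty,1)$ onto $(0,\infty)$ with positive derivative, the zeros of $\rho$ in its domain form a regular analytic arc $\Gamma$.

The mappings $w$ and $\gamma-w$ have no common critical value. Hence $\rho=0$ defines a smooth curve of bidegree $(\ell,\ell)$ in the product of two complex projective lines. This curve is irreducible, because the two parts of any decomposition would meet.

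We claim that the $\ell^2+1$ functions $1$ and $u_i(y)u_j(z)$ are linearly independent on $\Gamma$. After denominators are cleared, a relation among them becomes a polynomial of bidegree at most $(\ell,\ell)$ that vanishes on the irreducible curve. The relation is therefore a constant multiple of $\rho$. It must be trivial, because $1$, $u_i(y)$, $u_j(z)$, and $u_i(y)u_j(z)$ are independent as functions of two variables.

Lemma 5.2 now gives a function

$$
p(y,z)=e_0+2\sum_{i,j}e_{ij}u_i(y)u_j(z)
$$

with $\ell^2$ simple zeros on $\Gamma$. Add $\varepsilon e_0$ to $A_{11}$, and place $\varepsilon(e_{ij})$ and its transpose in the off-diagonal blocks of $A_{22}$. The resulting Schur function is $\rho_\varepsilon=\rho+\varepsilon p+O(\varepsilon^2)$. For small $\varepsilon\ne0$, the implicit function theorem applied to $(\rho,(\rho_\varepsilon-\rho)/\varepsilon)$ gives the required zeros. □

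For the off-diagonal entries we degenerate a determinantal variety to a union of coordinate subspaces. Producing real solutions in this way follows the method of Viro, as used by Sturmfels [1994].

Let $\xi=(\xi_{ij})$ be a symmetric matrix of indeterminates of order $r+k$, and let $\mathcal I$ be the ideal of its minors of order $r+1$. A *chain* is a set of cells $(a_0,b_0),\dots,(a_r,b_r)$, strictly increasing in both coordinates, with $a_i\le b_i$. Let $\mathcal J$ be the ideal generated by the monomials $\prod_i\xi_{a_ib_i}$ of all chains. The following result is due to Conca [1994].

**THEOREM 5.4.** *The ideal $\mathcal J$ is the initial ideal of $\mathcal I$ for a diagonal term order.*

In particular, $\mathcal I$ and $\mathcal J$ have the same Hilbert function, and both have codimension $k(k+1)/2$.

**LEMMA 5.5.** *For $k\ge2$ and $\ell\ge1$ there is a Schur function of size $k$ and order $(k-1)(\ell-1)$, in $\binom k2$ variables, whose entries above the diagonal have at least $\ell^{\binom k2}$ nondegenerate common zeros.*

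*Proof.* Set $r=(k-1)(\ell-1)$, and order $\Lambda=\{(p,q):1\le p\le q\le k\}$ componentwise. Consider the order-preserving maps $\pi:\Lambda\to\{0,\dots,r\}$ with

$$
\pi(p,p)=(p-1)(\ell-1),\qquad 1\le p\le k.
$$

These are the Gelfand–Tsetlin patterns with a given top row. By Weyl's dimension formula their number is

$$
\prod_{p<q}\frac{(q-p)(\ell-1)+(q-p)}{q-p}=\ell^{\binom k2}.
$$

Associate with $\pi$ the set of cells

$$
\tau=\{(p+\pi(p,q),\,q+\pi(p,q)):(p,q)\in\Lambda\}.
$$

Along each diagonal the row indices of these cells increase strictly with $p$. Hence $\tau$ has $k(k+1)/2$ elements and determines $\pi$. Its cells on the main diagonal are $(s_p,s_p)$, where $s_p=1+(p-1)\ell$ does not depend on $\pi$.

We first show that $\tau$ meets every chain; the argument is that of Fløystad, Greve, and Herzog [2017, Proposition 1.2]. Write the chain as $(p_i+i,q_i+i)$, where $(p_i,q_i)$ is a nondecreasing sequence in $\Lambda$. The map $i\mapsto\pi(p_i,q_i)$ is a monotone self-map of $\{0,\dots,r\}$. It has a fixed point, and the corresponding cell lies in $\tau$.

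No proper subset of $\tau$ meets every chain, because $\mathcal J$ has codimension $|\tau|$. Thus for each $\omega\in\tau$ there is a chain $C_\omega$ that meets $\tau$ only in $\omega$.

Next define $X(\xi,t)_{ij}=t^{(i-j)^2}\xi_{ij}$. By the strict rearrangement inequality, the minor of $X$ with the rows and columns of a chain $C$ is a power of $t$ times a polynomial $g_C(\xi,t)$, and $g_C(\xi,0)$ is the monomial of $C$. Let $\tilde{\mathcal I}$ be generated by the polynomials obtained from the homogeneous elements of $\mathcal I$ by substituting $X(\xi,t)$ and removing the largest possible power of $t$.

By the flatness of weight degenerations (Eisenbud [1995, Theorem 15.17]), $t$ is not a zero divisor modulo $\tilde{\mathcal I}$, and setting $t=0$ gives an ideal with the Hilbert function of $\mathcal I$. This ideal contains $\mathcal J$, so it equals $\mathcal J$ by Theorem 5.4.

Let $\xi^0$ be any point whose zero entries are exactly those in $\tau$. In the local ring at $(\xi^0,0)$, each $g_{C_\omega}(\xi,0)$ is a unit times $\xi_\omega$, and these elements generate $\mathcal J$. Since $t$ is not a zero divisor modulo $\tilde{\mathcal I}$, we obtain in this ring

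$$
\tilde{\mathcal I}=(g_{C_\omega}:\omega\in\tau)+t\tilde{\mathcal I}.
$$

Nakayama's lemma shows that the $g_{C_\omega}$ generate $\tilde{\mathcal I}$ locally. Consequently, near $(\xi^0,0)$ and for $t\ne0$, the equations

$$
g_{C_\omega}(\xi,t)=0,\qquad\omega\in\tau,\tag{5.1}
$$

imply that $X(\xi,t)$ has rank at most $r$.

We now restrict $\xi$ to an affine subspace. Let $x$ have $\binom k2$ components. For $i<j$, let $\xi_{ij}$ be real affine functions of $x$ in general position, so that any $\binom k2$ of them have a unique common zero at which none of the others vanishes. Set $\xi_{s_ps_p}=z_p$, where $z\in R^k$, and set the remaining diagonal entries equal to $1$.

For each $\pi$ there is a point $(x^\pi,0)$ at which exactly the entries in $\tau$ vanish, and the points $x^\pi$ are distinct. At $t=0$, this point is a nondegenerate solution of (5.1) in the unknowns $(x,z)$. Fix $t>0$ so small that all these solutions persist as nondegenerate real solutions with distinct $x$.

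At each of them, the principal block of $X$ on the $r$ indices other than the $s_p$ is $I+O(t)$, and is thus positive definite for small $t$. Since $X$ has rank at most $r$, the Schur complement of this block vanishes. This complement has the form

$$
\Sigma(x,z)=\operatorname{Diag}(z)+R(x),
$$

where $R$ is a Schur function of size $k$ and order $r$.

Every minor of order $r+1$ is a smooth function of $\Sigma$ and the other blocks of $X$, and vanishes when $\Sigma=0$. Its differential at a solution is therefore a linear combination of the differentials of the entries of $\Sigma$. Since (5.1) is nondegenerate, so is the system $\Sigma=0$. Eliminating $z$ shows that the entries of $R$ above the diagonal have a nondegenerate zero near each $x^\pi$. □

**THEOREM 5.6.** *For all $n\ge2$ and $\ell\ge1$ there is a matrix inequality in $n$ variables, of order at most $22\ell\sqrt n$, whose feasible set has at least $\ell^n$ vertices. Consequently,* (1.2) *holds for $2\le n\le m(m+1)/2$.*

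*Proof.* As $k$ runs through $0,2,4,\dots$, the parity of $k(k+1)/2$ alternates. Let $k$ be the largest even integer such that $u=n-k(k+1)/2$ is even and nonnegative. Maximality gives $u\le4k+8$. Set $k'=k+u$. The convex function $(k+u)^2-25k(k+1)-50u$ of $u$ is nonpositive at $u=0$ and at $u=4k+8$, so $k'\le\sqrt{50n}$.

The direct sum of $k'/2$ copies of the pair in Lemma 5.3, in separate variables, is a diagonal Schur function $\Delta(x')$ of size $k'$ and order $2\ell k'$. It has $k'$ variables, and its diagonal has $\ell^{k'}$ nondegenerate zeros. Let $R(x)$ be the function in Lemma 5.5, padded with zeros to size $k'$, and set $R=0$ if $k=0$. Consider

$$
\Delta(x')+\varepsilon R(x),
$$

which has $k'+\binom k2=n$ variables.

Its off-diagonal entries vanish at each of the $\ell^{\binom k2}$ points $x$ of Lemma 5.5. For each such $x$ and all small $\varepsilon>0$, the diagonal equations have $\ell^{k'}$ nondegenerate solutions $x'$. The derivative at these $\ell^n$ zeros is injective, because the Jacobian of the equations just used is block triangular with nonsingular diagonal blocks. Lemma 5.1 shows that they are vertices. The order of the pencil is at most

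$$
k'+2\ell k'+k'(\ell-1)=3\ell k'\le22\ell\sqrt n.
$$

The upper bound in (1.2) is Theorem 4.1. For the lower bound, if $m\ge22\sqrt n$, take $\ell=\lfloor m/(22\sqrt n)\rfloor\ge m/(44\sqrt n)$ and pad the pencil with an identity block. Otherwise the lower bound is less than $1$, and any injective linear pencil has a vertex at the origin. □

The choice $\ell=2$ and $n=\lfloor(m/44)^2\rfloor$ shows that the exponent in Theorem 3.1 has the correct order for the positive semidefinite cone. In particular, the $2^{\Omega(m^2)}$ vertices about which Fawzi and Safey El Din [2018, § 5] ask do occur. For $n=o(m^2)$ and $n\ge2$, inequality (1.2) gives the asymptotic formula

$$
\log\kappa(m,n)\sim\tfrac12\,n\log(m^2/n).
$$

## 6. Hyperbolic sets

A real form $H(x_0,x)$ on $R\times R^n$ is *hyperbolic* if $H(1,0)>0$ and $H(\cdot,x)$ has only real roots for every $x$. The associated *hyperbolic set* is

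$$
S=\{x\in R^n:\text{ no root of }H(\cdot,x)\text{ exceeds }1\},
$$

and we refer to the degree of $H$ as its degree. This set is closed and convex, and $H(1,\cdot)$ is a polynomial barrier for it (Gårding [1959], Güler [1997]). A matrix inequality of order $m$ with $A(0)\succ0$ defines a hyperbolic set of degree $m$. We show that Theorem 3.3 has the correct form for this larger class.

**THEOREM 6.1.** *Let $m\ge4$ and $n\ge2$. Every hyperbolic set in $R^n$ of degree at most $m$ has at most $(m+1)^n$ quasi-polyhedral faces, and some such set has at least $\frac12\lfloor m/2\rfloor^n$ vertices.*

*Proof.* The upper bound follows from Theorem 3.3. For the lower bound let $\ell=\lfloor m/2\rfloor$, and begin with the form

$$
x_0^{\ell-2\lfloor\ell/2\rfloor}\prod_{j=1}^{\lfloor\ell/2\rfloor}(x_0^2-j\|x\|^2).
$$

For $x\ne0$ it has $\ell$ simple real roots in $x_0$, and the largest is positive. By compactness of the unit sphere, these properties survive small perturbations. We can therefore choose a form $G$ of degree $\ell$, monic in $x_0$, that has these properties and whose restriction to $x_3=\dots=x_n=0$ is irreducible. Let $\lambda(x)$ be its largest root, and let $g=G(1,\cdot)$.

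The set $\Gamma=\{x\in R^2\times\{0\}:\lambda(x)=1\}$ is a regular analytic curve. By Euler's identity, the gradient of $g$ with respect to $(x_1,x_2)$ is nonzero on $\Gamma$. By irreducibility, the polynomials in $(x_1,x_2)$ of degree at most $\ell$ restrict to a space of dimension $\binom{\ell+2}2-1$ on $\Gamma$. Lemma 5.2 provides such a polynomial $p_2$ with $\binom{\ell+2}2-2\ge\ell^2/2$ simple zeros on $\Gamma$.

For $3\le i\le n$ set $p_i=\prod_{j=1}^\ell(x_i-j\sigma)$. If $\sigma>0$ is small, the system

$$
g=p_2=\dots=p_n=0\tag{6.1}
$$

has at least $\ell^n/2$ nondegenerate solutions with $\lambda(x)=1$. Homogenize each $p_i$ to a form $P_i$ of degree $\ell$, and define

$$
H=G^2-\varepsilon\sum_{i=2}^nP_i^2.
$$

We claim that $H$ is hyperbolic for small $\varepsilon>0$. For $\|x\|=1$, choose points $t_0>\dots>t_\ell$, depending continuously on $x$, such that each interval $(t_j,t_{j-1})$ contains one root of $G(\cdot,x)$ and no $t_j$ is a root. For small $\varepsilon$ we have $H(1,0)>0$ and $H(t_j,x)>0$ for all $j$ and $x$.

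At a root of $G(\cdot,x)$, either $H<0$, or all the $P_i$ vanish and $H(\cdot,x)$ has a multiple root. Each interval therefore contains two roots of $H(\cdot,x)$, counted with multiplicity. This accounts for all $2\ell$ roots and proves the claim. It also shows that the largest root of $H(\cdot,x)$ is at least $\lambda(x)$, with equality at the solutions of (6.1) found above.

These solutions thus belong to the hyperbolic set $S$ of $H$. On $S$ we have $\lambda\le1$, and hence $g\ge0$. Since also $H(1,\cdot)\ge0$ on $S$,

$$
g(x)\ge\sqrt\varepsilon\,\|p(x)\|,\qquad x\in S,
$$

where $p=(p_2,\dots,p_n)$. At one of the solutions $x^*$, every $v\in T(x^*)$ therefore satisfies $g'(x^*)v\ge\sqrt\varepsilon\,\|p'(x^*)v\|$. If $v$ and $-v$ are both tangent, then $g'(x^*)v=0$ and $p'(x^*)v=0$, so $v=0$ by nondegeneracy. Hence $x^*$ is a vertex. □

The two classes differ most when $n$ is large. A matrix inequality of order $4$ allows at most $2^{10}$ quasi-polyhedral faces in any dimension, even after projection, while a hyperbolic set of degree $4$ in $R^n$ can have $2^{n-1}$ vertices.

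## REFERENCES

F. ALIZADEH, J.-P. A. HAEBERLY, AND M. L. OVERTON [1998], *Primal-dual interior-point methods for semidefinite programming: Convergence rates, stability and numerical results*, SIAM J. Optim., 8, pp. 746–768.

A. BHARDWAJ [2026], *Rank-sensitive vertex bounds for semidefinite lifts*, arXiv:2610.04498.

J. V. BURKE AND J. J. MORÉ [1988], *On the identification of active constraints*, SIAM J. Numer. Anal., 25, pp. 1197–1211.

A. CONCA [1994], *Gröbner bases of ideals of minors of a symmetric matrix*, J. Algebra, 166, pp. 406–421.

J. A. DE LOERA, B. STURMFELS, AND C. VINZANT [2012], *The central curve in linear programming*, Found. Comput. Math., 12, pp. 509–540.

J. DRAISMA, E. HOROBEŢ, G. OTTAVIANI, B. STURMFELS, AND R. R. THOMAS [2016], *The Euclidean distance degree of an algebraic variety*, Found. Comput. Math., 16, pp. 99–149.

D. EISENBUD [1995], *Commutative Algebra with a View Toward Algebraic Geometry*, Springer-Verlag, New York.

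J. FARAUT AND A. KORÁNYI [1994], *Analysis on Symmetric Cones*, Oxford University Press, Oxford.

H. FAWZI AND M. SAFEY EL DIN [2018], *A lower bound on the positive semidefinite rank of convex bodies*, SIAM J. Appl. Algebra Geom., 2, pp. 126–139.

G. FLØYSTAD, B. M. GREVE, AND J. HERZOG [2017], *Letterplace and co-letterplace ideals of posets*, J. Pure Appl. Algebra, 221, pp. 1218–1241.

L. GÅRDING [1959], *An inequality for hyperbolic polynomials*, J. Math. Mech., 8, pp. 957–965.

M. X. GOEMANS [2015], *Smallest compact formulation for the permutahedron*, Math. Program., 153, pp. 5–11.

J. GOUVEIA, R. Z. ROBINSON, AND R. R. THOMAS [2013], *Polytopes of minimum positive semidefinite rank*, Discrete Comput. Geom., 50, pp. 679–699.

O. GÜLER [1997], *Hyperbolic polynomials and interior point methods for convex programming*, Math. Oper. Res., 22, pp. 350–377.

D. HENRION, S. NALDI, AND M. SAFEY EL DIN [2016], *Exact algorithms for linear matrix inequalities*, SIAM J. Optim., 26, pp. 2512–2539.

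M. LAURENT AND S. POLJAK [1995], *On a positive semidefinite relaxation of the cut polytope*, Linear Algebra Appl., 223/224, pp. 439–461.

P. MCMULLEN [1970], *The maximum numbers of faces of a convex polytope*, Mathematika, 17, pp. 179–184.

A. MORGAN AND A. SOMMESE [1987], *A homotopy for solving general polynomial systems that respects m-homogeneous structures*, Appl. Math. Comput., 24, pp. 101–113.

J. NIE, K. RANESTAD, AND B. STURMFELS [2010], *The algebraic degree of semidefinite programming*, Math. Program., 122, pp. 379–405.

G. PATAKI [1998], *On the rank of extreme matrices in semidefinite programs and the multiplicity of optimal eigenvalues*, Math. Oper. Res., 23, pp. 339–358.

B. STURMFELS [1994], *On the number of real roots of a sparse polynomial system*, in Hamiltonian and Gradient Flows, Algorithms and Control, Fields Inst. Commun. 3, American Mathematical Society, Providence, RI, pp. 137–143.
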